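\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\Nr}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\imbl}{\textsc{Imbl}\xspace}
\newcommand{\coebl}{\textsc{Coebl}\xspace}
\newcommand{\ucb}{\textsc{Ucb}\xspace}
\newcommand{\alg}{\textsc{Alg}\xspace}
\newcommand{\opp}{\textsc{Opp}\xspace}

\title{Nearly Unbeatable Learning via Imitation\\ for Symmetric Matrix Games with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

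\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for matrix games are often compared by letting two of them play an unknown symmetric game with the same observations \citep{odonoghue2021,lin2025}. We ask whether there is a learner that no rival can beat in such a match.

For each fixed number $m\ge 3$ of actions and Gaussian noise, we determine how close to unbeatable a learner can be. If the rival is chosen first and the game is then drawn at random, the optimal root-mean-square losing margin after $T$ rounds is $\Theta(\sqrt{\log T})$. If winning margins may offset losing ones, the average margin can be kept below a constant for all $T$, under every smooth distribution of games at once. Both rates lie below the worst-case Nash regret of symmetric games, which is $\Theta(\log T)$.

One algorithm, Imitative Bandit Learning (\imbl), attains all three rates. It has no parameters and needs neither the horizon nor the distribution of games. In contrast, \coebl and \ucb trail a rival that does not learn at all by $\Theta(\sqrt{T\log T})$ on an open set of symmetric games.
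\end{abstract}

\section{Introduction}

\subsection{Symmetric Zero-Sum Games}
A symmetric zero-sum game is a matrix $A\in\R^{m\times m}$ with $A^\top=-A$. When the players choose actions $i$ and $j$, the column player pays $A_{ij}$ to the row player. Since $x^\top Ax=0$ for every $x$, the minimax theorem gives
\begin{equation}\label{eq:value}
\max_{x\in\Delta_m}\min_{y\in\Delta_m}x^\top Ay=0,
\end{equation}
where $\Delta_m$ is the set of mixed strategies. A player who knows $A$ therefore cannot be beaten in expectation. We consider repeated play in which neither player knows $A$. After each round, both see the two actions and a noisy payoff.

\subsection{Head-to-Head Evaluation of Learners}
\citet{lin2025} evaluates the co-evolutionary algorithm \coebl in two ways. The theory bounds its Nash regret, which allows an opponent that knows $A$. The experiments include ``\alg~1-vs-\alg~2'' matches, in which \coebl meets another learner with the same information. The benchmarks (Rock-Paper-Scissors, \textsc{Diagonal} and \textsc{BiggerNumber}) are symmetric so that these matches are fair, and \coebl is reported to beat three baselines. A later algorithm might beat \coebl in turn. This suggests a question that we have not found in the literature.

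\begin{quote}
\emph{Is there a learner that no equally uninformed rival can beat? If not, by how much must the best learner lose?}
\end{quote}

The question needs a population of games. On one fixed game, a rival may have that game written into its code, and the question reduces to Nash regret. We therefore fix the rival first and then let the game vary.

If the game comes from a known prior and only the average margin matters, the answer is immediate. The posterior mean of $A$ is itself a symmetric game, so by \eqref{eq:value} its maximin strategy breaks even. This argument says nothing about other priors, and it allows large wins on some games to hide large losses on others. We address both points.

\subsection{Contributions}
We give an algorithm, \imbl, with three guarantees against every rival (Theorem~\ref{thm:main}).
\begin{enumerate}
\item Its average margin of defeat is bounded above independently of $T$, under every smooth prior. The bound is logarithmic in the Fisher information of the prior.
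\item Over Gaussian random games, its root-mean-square losing margin is $O(m\sqrt{\log T}+m^2)$.
\item On every symmetric game with entries in $[-1,1]$, its Nash regret is at most $9m^2\log(eT)$.
\end{enumerate}
For fixed $m\ge3$, all three orders are optimal (Theorem~\ref{thm:lower}). In particular, no learner is unbeatable game by game. The same analysis shows that a private head start of $N$ samples is worth order $\log N$ to a rival, however long the match lasts, while $H$ nats of well-chosen advice are worth order $\sqrt{H\log T}$ (Corollary~\ref{cor:info}). Finally, we compute the leading term of the margin of \coebl and \ucb against stationary rivals in cyclic $3\times3$ games (Theorem~\ref{thm:optimism}).

\subsection{Related Works}
\subsubsection{Regret Analysis in Matrix Games}
Adversarial bandit algorithms have Nash regret $\tilde O(\sqrt{mT})$ \citep{auer2002}. For \ucb \citep{odonoghue2021} and \coebl \citep{lin2025} the bound is $\tilde O(m\sqrt T)$. \citet{maiti2025} showed that an informed opponent can inflict regret $\Omega(\sqrt{T\log T})$ on \ucb in a fixed $2\times2$ game. They obtained polylogarithmic bandit regret in $2\times2$ games by adjusting an estimated equilibrium in response to the opponent's actions, an idea that we also use. \citet{ito2026} obtained logarithmic regret when the learner has a pure optimal strategy. The strongest general result we know is the bound $C(A)\log^2(eT)$ of \citet{zhang2026}, who uses imbalances in the opponent's play to pay for estimation errors. Its constant depends on the game.

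These upper bounds allow an informed opponent. Our first two guarantees go below $\log T$ by using the fact that the rival must learn too. Symmetry matters here: a one-column game is a bandit problem, whose Bayes regret under a regular prior is of order $\log^2T$ \citep{lai1987}.

\subsubsection{Imitation and Competition between Learners}
The closest algorithm to ours is the copycat strategy of \citet{feldman2010}. It solves an auxiliary symmetric game that records how often $(i,j)$ has occurred compared with $(j,i)$, and it loses $O(m\sqrt T)$ without seeing any payoff. \imbl adds such an imbalance term to an estimate of $A$. It sets the size of this term by the coin-betting method of \citet{orabona2016}, with a fraction of the Krichevsky--Trofimov bet \citep{kt1981}.

\citet{muller2025} combine constant risk with low regret when an equilibrium strategy is given in advance. Competition between bandit learners has been studied under other payoff and observation models by \citet{aridor2020} and \citet{branzei2021}. In our lower bound, the rival tilts its play by order $t^{-1/2}$ so as to reveal its information slowly. This device comes from games with incomplete information \citep{aumann1995}; see also the insider of \citet{kyle1985}.

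\section{Preliminaries}

\subsection{Notations}
Logarithms are natural, $z^+=\max\{z,0\}$, and $\vee,\wedge$ denote maximum and minimum. We write $h_n=\sum_{l=1}^n1/l$, $\tau=\log(eT)$ and $d=\binom m2$. A symmetric game is identified with the vector $(A_{ij})_{i<j}\in\R^d$, whose Euclidean norm is $\|A\|$. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. Relative entropy is denoted by $\KL$.

\begin{definition}
A prior $\pi$ on $\R^d$ is \emph{smooth} if it has a finite second moment and a weakly differentiable density, also written $\pi$, with
\[
J(\pi):=\int\|\nabla\log\pi(A)+A\|^2\,d\pi(A)<\infty .
\]
\end{definition}
The number $J(\pi)$ is the Fisher information of $\pi$ relative to $\gamma$. Every nonempty open set of games supports a smooth prior.

\subsection{Matches and Margins}
The history before round $t$ is $\F_t=(i_s,j_s,r_s)_{s<t}$. An \emph{algorithm} is a measurable map from histories to $\Delta_m$. In a match between \alg and \opp, the actions $i_t\sim x_t=\alg(\F_t)$ and $j_t\sim y_t=\opp(\F_t)$ are drawn independently, and \alg receives $r_t=A_{i_tj_t}+\eta_t$. Private randomisation is covered by passing to the conditional law of the next action given the history. The rival \opp may be designed with full knowledge of \alg and $T$, but it does not receive $A$ as an input.

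\begin{definition}[Margin]
The margin by which \opp beats \alg on the game $A$ is
\[
M_T(A)=M_T(A;\alg,\opp):=-\E_A\sum_{t=1}^Tr_t .
\]
\end{definition}

Note that $|M_T(A)|\le T\|A\|$. By \eqref{eq:value}, $\sup_{\opp}M_T(A)$ is the Nash regret on $A$ against the worst informed opponent. Our main objects are the average margin $\int M_T\,d\pi$ and the losing margin $\|M_T^+\|_p$. In both, a single rival is used on all games.

\section{Imitative Bandit Learning}

\subsection{Imitation in Games and \imbl}
Like \coebl, Algorithm~\ref{alg:imbl} perturbs an estimated matrix and plays a maximin strategy of the result. The perturbed matrix remains a symmetric game, so it already has the correct value and no optimism is needed.

\begin{algorithm}[ht]
\caption{\imbl for symmetric matrix games}\label{alg:imbl}
\begin{algorithmic}[1]
\STATE \textbf{Initialisation:} $n_{ij}=\Sigma_{ij}=D_{ij}=0$ and $w_{ij}=1$ for all $i<j$
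\FOR{round $t=1,2,\dots$}
\STATE For all $i<j$, set $\hat a_{ij}=\Sigma_{ij}/(n_{ij}+1)$ and $b_{ij}=D_{ij}/(4(n_{ij}+1))$
\STATE Set $\tilde A^t_{ij}=-\tilde A^t_{ji}=\hat a_{ij}-w_{ij}b_{ij}$ for $i<j$, and $\tilde A^t_{ii}=0$
\STATE Let $x_t$ be the maximin strategy of $\tilde A^t$ with least Euclidean norm
\STATE Play $i_t\sim x_t$ and observe $j_t$ and $r_t$
\IF{$i_t\ne j_t$}
\STATE Write $\{i_t,j_t\}=\{i,j\}$ with $i<j$; let $s=1$ if $i_t=i$, and $s=-1$ otherwise
\STATE $w_{ij}\gets\min\{1,\,w_{ij}(1+sb_{ij})\}$
\STATE $\Sigma_{ij}\gets\Sigma_{ij}+sr_t$, \quad $D_{ij}\gets D_{ij}+s$, \quad $n_{ij}\gets n_{ij}+1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $D_{ij}>0$, the rival has played $j$ against $i$ more often than the reverse. The perturbation then lowers $\tilde A_{ij}$, which favours the rival's side of the pair. The weight $w_{ij}$ is the capital of a gambler who bets that the imbalance will continue, and who banks everything above $1$. A persistent imbalance fills the bank, and the bank pays for the estimation errors that the rival exploits. The gambler can lose only the initial unit, which limits what the rival can gain by bluffing.

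\subsection{Margin Analysis of \imbl}
Throughout, we use the noise model of the experiments in \citet{lin2025}.
\begin{quote}
(A): The game is symmetric, and the $\eta_t$ are independent $\Nr(0,1)$ variables.
\end{quote}

\begin{lemma}\label{lem:kl}
Under (A), let \imbl play any rival. For every prior $\pi$ with a finite second moment and every $0<\lambda\le1/16$,
\[
\int M_T\,d\pi\le d+2\lambda d\tau+\KL(\pi\|\gamma)/\lambda .
\]
\end{lemma}

\begin{theorem}[Main Result]\label{thm:main}
Under (A), \imbl satisfies the following for every $m\ge2$, every $T\ge1$ and every rival.
\begin{enumerate}
\item[(i)] For every smooth prior $\pi$,
\[
\int M_T\,d\pi\le14d+8\int\|A\|^2d\pi+9d\log\bigl(2+J(\pi)/d\bigr).
\]
\item[(ii)] For $0<\lambda\le1/16$, we have $\int e^{\lambda(M_T-d)}d\gamma\le e^{2\lambda^2d\tau}$. Consequently, for every $p\ge1$,
\[
\|M_T^+\|_p\le\sqrt{2pd\log(eT)}+16p+d .
\]
\item[(iii)] For every symmetric game, $M_T(A)\le8\|A\|^2+10d\log(eT)$.
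\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of Proof]
The full proofs are in the appendix. Because $\tilde A^t$ has value zero, the margin is at most $\E\sum_t(\tilde A^t-A)_{i_tj_t}$, which splits over pairs of actions. Summation by parts turns each pair's estimation term into a correlation between the imbalance and the estimation error. The imbalance is a function of the history, so the error may be replaced by its posterior mean. We then separate the two factors. The bank pays for the squared imbalances, up to a harmonic sum. The squared posterior means are bounded by the Fisher information for (i), by the relative entropy for (ii), and by the raw estimation error for (iii).
\end{proof}

The bound in (i) does not involve $T$. Hence no rival's margin over \imbl tends to infinity uniformly on a nonempty open set of games. Part (ii) allows no cancellation between wins and losses. By Markov's inequality, for every $h>0$ the games on which a given rival leads by more than $d+\sqrt{8dh\tau}+16h$ have Gaussian measure at most $e^{-h}$. The proof of (iii) uses only that the noise has conditional mean zero and variance at most one. It therefore also covers the sub-Gaussian model of \citet{lin2025}.

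\section{Lower Bounds}

\subsection{Every Learner Can Be Beaten}

\begin{theorem}\label{thm:lower}
For each $m\ge3$ there are constants $c,C>0$ such that, under (A), the following hold for every $T\ge C$ and every algorithm \alg.
\begin{enumerate}
\item[(i)] For $C\le J\le T$, there are a rival and a smooth prior $\pi$ on $[-1,1]^d$ with $J(\pi)\le J$ and $\int M_T\,d\pi\ge c\log J$.
\item[(ii)] For $2\le p\le\log T$, there is a rival with $\|M_T^+\|_p\ge c\sqrt{p\log T}$.
\item[(iii)] There are a rival and a game $A\in[-1,1]^d$ with $M_T(A)\ge c\log T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of Proof]
We use games built around Rock-Paper-Scissors. The rival carries $K\approx\log_2T$ guesses, the $k$th of which concerns the position of $A_{12}$ at scale $2^{-k/2}$. Suppose that each guess has correlation of order $\delta$ with the truth. Around round $2^k$, the $k$th guess moves the posterior mean by order $\delta2^{-k/2}$. The rival best-responds with probability of order $2^{-k/2}$, which is too small to give the guess away. It gains order $\delta$ per scale, and $\delta K$ in total. When $\delta^2K\le p$, making the guesses independent of the game costs only a constant factor in H\"older's inequality. Some fixed list of guesses therefore has losing margin of order $\sqrt{pK}$.
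\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together answer our question. For fixed $m\ge3$ and $2\le p\le\log T$,
\[
\inf_{\alg}\ \sup_{\opp}\ \|M_T^+\|_p=\Theta\bigl(\sqrt{p\log T}\bigr).
\]
They also give the value of side information.

\begin{corollary}\label{cor:info}
Fix $m\ge3$ and a smooth prior. Draw $A$ from the prior, and show the rival a private signal $Z$ before the match. The rival's expected margin over \imbl is at most
\begin{enumerate}
\item[(i)] $O(\log N)$, uniformly in $T$, if $Z$ consists of $N\ge2$ independent samples from $\Nr(A_{ij},1)$ for each $i<j$;
\item[(ii)] $O(\sqrt{H\log T})$, if $A$ and $Z$ have mutual information at most $H$, where $1\le H\le\log T$.
\end{enumerate}
There is a smooth prior under which every algorithm concedes $\Omega(\log(N\wedge T))$ in case (i), and $\Omega(\sqrt{H\log T})$ for a suitable signal in case (ii).
\end{corollary}

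\subsection{Optimism in Rock-Paper-Scissors Games}
Call a symmetric $3\times3$ game \emph{cyclic} if $A_{12},A_{23},A_{31}>0$. Its equilibrium strategy $x^*$ is proportional to $(A_{23},A_{31},A_{12})$. The next result parallels the lower bound for \ucb of \citet{maiti2025}, with a rival that ignores both the game and the history.

\begin{theorem}\label{thm:optimism}
Under (A), let \alg be \coebl with a fixed mutation rate $c\ge8$, or \ucb, for which we put $c=2$. Let the rival play a fixed, fully mixed $y\in\Delta_3$ in every round. As $T\to\infty$, uniformly on compact sets of cyclic games,
\[
M_T(A)=(2\kappa+o(1))\sqrt{2cT\log T},\qquad
\kappa=\Bigl(\sum_i\sqrt{x_i^*}\Bigr)\sum_j\frac{y_j-x_j^*}{\sqrt{y_j}} .
\]
\end{theorem}

For $y=(0.4,0.3,0.3)$ and $x^*=(1/2,1/4,1/4)$ we have $\kappa>0$, and this persists on an open set of games. Against this rival, both algorithms have $\|M_T^+\|_2=\Omega(\sqrt{T\log T})$. Their average margin has the same order under any smooth prior with compact support in that set.

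\section{Conclusion and Discussion}
No learner is unbeatable in head-to-head matches on symmetric games, but the unavoidable loss is small. It is bounded on average, of order $\sqrt{\log T}$ in root mean square, and of order $\log T$ on the worst game. \imbl attains all three orders together.

These results also bear on how learners are compared. A rival can be tuned to a fixed benchmark. If the benchmark is smoothly perturbed after the rival has been chosen, no tuning produces more than a bounded average lead over \imbl.

The analysis has limitations. \imbl must know that the game is symmetric, which \coebl and \ucb do not require. It is designed to avoid defeat, and we do not claim that it identifies an equilibrium or fully exploits a weak rival. Our bounds match for fixed $m$, and the optimal dependence on $m$ remains open. The bounds below $\log T$ use Gaussian noise, and it would be useful to extend them to win-or-lose outcomes.

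\appendix
\section{Appendix}

\subsection{Summary of Regret Bounds}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Average under a smooth prior & $\|M_T^+\|_2$ & Worst game in $[-1,1]^d$\\
\midrule
Copycat & $O(\sqrt T)$ & $O(\sqrt T)$ & $O(\sqrt T)$\\
\ucb, \coebl ($m=3$) & $\Omega(\sqrt{T\log T})$ for some prior & $\Omega(\sqrt{T\log T})$ & $\Omega(\sqrt{T\log T})$\\
\imbl & $O(\log J)$ & $O(\sqrt{\log T})$ & $O(\log T)$\\
Every algorithm & $\Omega(\log(J\wedge T))$ for some prior & $\Omega(\sqrt{\log T})$ & $\Omega(\log T)$\\
\bottomrule
\end{tabular}
\caption{Margins against the worst rival, for fixed $m\ge3$. Priors are supported in $[-1,1]^d$ and satisfy $J(\pi)\le J$, with $J$ large. The first row follows from \citet{feldman2010}, and the others are proved here.}
\end{table}

\subsection{Description of the Baselines}
Let $\Lambda=\log(2T^2m^2)$. Let $n^t_{ij}$ count the plays of the \emph{ordered} pair $(i,j)$ before round $t$, and let $\bar A^t_{ij}$ be their mean payoff, taken as zero if there are none. \ucb and \coebl form, respectively,
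\[
\tilde A^t_{ij}=\bar A^t_{ij}+\sqrt{\frac{2\Lambda}{1\vee n^t_{ij}}}
\qquad\text{and}\qquad
\tilde A^t_{ij}=\bar A^t_{ij}+\sqrt{\frac{c\Lambda}{(1\vee n^t_{ij})+1}}+\frac{z^t_{ij}}{1\vee n^t_{ij}},
\]
with independent standard Gaussian $z^t_{ij}$. We call the square-root term the \emph{bonus}. Both algorithms play a maximin strategy of $\tilde A^t$, since the selection step of \coebl retains the previous policy only when that policy is also maximin.

\subsection{Technical Lemmas}
In Lemmas~\ref{lem:bet}--\ref{lem:est} the learner is \imbl. We fix a pair $i<j$ and omit it from the notation. A \emph{visit} is a round with $\{i_t,j_t\}=\{i,j\}$, and $N\le T$ is the number of visits. The $l$th visit has sign $s_l$ and signed payoff $s_lr_t=a+\zeta_l$, where $a=A_{ij}$. Given $A$, the past and the current actions, $\zeta_l$ is standard Gaussian.

A subscript $l$ on $\hat a,b,D,w$ denotes the value after $l$ visits. The error $\xi_l=\hat a_l-a$ satisfies
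\begin{equation}\label{eq:rec}
\xi_0=-a,\qquad(l+2)\xi_{l+1}=(l+1)\xi_l+\zeta_{l+1}.
\end{equation}
The amount banked at visit $l+1$ is $o_l=(w_l(1+s_{l+1}b_l)-1)^+$. Put $G=\sum_{l<N}o_l$, where sums over $l<N$ start at $l=0$.

\begin{lemma}\label{lem:bet}
For every sequence of signs, $\sum_{l<N}s_{l+1}w_lb_l\ge G-1$. Moreover, for all $n\le N$,
\[
Q_n:=\frac{D_n^2}{n+1}+\sum_{l=1}^n\frac{D_l^2}{(l+1)^2}\le16G+2h_n .
\]
\end{lemma}

\begin{proof}
We have $|b_l|\le1/4$ and $0<w_l\le1$. Since $o_l>0$ forces $w_{l+1}=1$,
\[
w_l(1+s_{l+1}b_l)=w_{l+1}+o_l=w_{l+1}(1+o_l).
\]
Summing the first equality gives $\sum_{l<N}s_{l+1}w_lb_l=w_N-1+G\ge G-1$. Taking logarithms in the last expression, and using $\log(1+z)\ge z-z^2$ for $|z|\le1/4$, gives
\[
\sum_{l<n}(s_{l+1}b_l-b_l^2)\le\log w_n+\sum_{l<n}\log(1+o_l)\le G .
\]
Since $2s_{l+1}D_l=D_{l+1}^2-D_l^2-1$,
\[
8\sum_{l<n}s_{l+1}b_l=\frac{D_n^2}{n+1}+\sum_{l=1}^n\frac{D_l^2}{l(l+1)}-h_n\ge Q_n-h_n .
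\]
Also $\sum_{l<n}b_l^2\le Q_n/16$. Hence $Q_n/16-h_n/8\le G$.
\end{proof}

Now draw $A$ from a prior $\pi$ with a finite second moment. If visit $l+1$ occurs in round $t$, set $u_l=\hat a_l-\E(a\mid\F_t)$. Also set $u_N=\hat a_N-\E(a\mid\F_{T+1})$. Neither algorithm sees $A$, so
\begin{equation}\label{eq:indep}
(i_t,j_t)\text{ is independent of }A\text{ given }\F_t .
\end{equation}
Thus $u_l$ is also the conditional mean of $\xi_l$ given the history and the actions of visit $l+1$.

\begin{lemma}\label{lem:master}
For each pair, choose a deterministic sequence $1/4\ge\omega_0\ge\omega_1\ge\dots>0$. Then
\[
\int M_T\,d\pi\le\sum_{i<j}\left(1+\frac12\sum_{l<T}\frac{\omega_l}{l+1}
+\E\left[\sum_{l<N}\frac{u_l^2}{\omega_l}+\frac{(N+1)u_N^2}{\omega_N}\right]\right).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:value}, $x_t^\top\tilde A^ty_t\ge0$. Therefore
\begin{equation}\label{eq:split}
\int M_T\,d\pi\le\E\sum_{t=1}^T(\tilde A^t-A)_{i_tj_t}=\sum_{i<j}\E\sum_{l<N}s_{l+1}(\xi_l-w_lb_l).
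\end{equation}
By \eqref{eq:rec},
\[
D_{l+1}\xi_{l+1}-D_l\xi_l=s_{l+1}\xi_l+\frac{D_{l+1}(\zeta_{l+1}-\xi_l)}{l+2}.
\]
We sum over $l<N$. The terms containing $\zeta_{l+1}$ have mean zero, because the visit and $D_{l+1}$ are determined before that noise is drawn. Conditioning as in \eqref{eq:indep} then gives
\[
\E\sum_{l<N}s_{l+1}\xi_l=\E\left[\sum_{l<N}\frac{D_{l+1}u_l}{l+2}+D_Nu_N\right].
\]
Using $vu\le\omega v^2/4+u^2/\omega$, the expression in brackets is at most
\[
\frac W4+\sum_{l<N}\frac{u_l^2}{\omega_l}+\frac{(N+1)u_N^2}{\omega_N},
\qquad W:=\sum_{l<N}\frac{\omega_lD_{l+1}^2}{(l+2)^2}+\frac{\omega_ND_N^2}{N+1}.
\]
Abel summation and Lemma~\ref{lem:bet} yield
\[
W\le\sum_{l<N}(\omega_l-\omega_{l+1})Q_{l+1}+\omega_NQ_N\le16\omega_0G+2\sum_{l<N}\frac{\omega_l}{l+1}.
\]
As $\omega_0\le1/4$, the coefficient of $G$ in the bound on $W/4$ is at most one. The betting term in \eqref{eq:split} contributes at most $1-G$, so $G$ drops out.
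\end{proof}

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item[(a)] For each pair and each integer $L\ge1$,
\[
\E\Bigl[\sum_{l<N\wedge L}u_l^2+(N+1)u_N^2\one_{\{N\le L\}}\Bigr]\le2\E a^2+2\log(L+1).
\]
\item[(b)] $\sum_{i<j}\E\bigl[\sum_{l<N}u_l^2+(N+1)u_N^2\bigr]\le4\KL(\pi\|\gamma)$.
\item[(c)] Let $\pi$ be smooth, $S=\partial_a\log\pi(A)+a$ and $J_{ij}=\E S^2$. Then $\E[(N+1)^2u_N^2]\le J_{ij}$, and $\E[u_l^2\one_{\{l<N\}}]\le J_{ij}/(l+1)^2$ for each $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By conditional Jensen, it suffices to prove the bound with $\xi$ in place of $u$. Let $Y_l=(l+1)\xi_l^2$. By \eqref{eq:rec}, the conditional mean of $Y_{l+1}-Y_l$ at a visit is
\[
\frac1{l+2}-\frac{l+1}{l+2}\,\xi_l^2\le\frac1{l+2}-\frac{\xi_l^2}2 .
\]
Summing gives $\E[Y_{N\wedge L}+\frac12\sum_{l<N\wedge L}\xi_l^2]\le\E a^2+\log(L+1)$, which implies the claim.

(b) The Donsker--Varadhan inequality states that $\KL(\mu\|\nu)\ge\int\phi\,d\mu-\log\int e^\phi d\nu$. Taking $\phi$ linear shows that, if $\mu$ has mean $\theta'$, then
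\begin{equation}\label{eq:dv}
\KL\bigl(\mu\,\|\,\Nr(\theta,\mathrm{diag}(v))\bigr)\ge\sum_k\frac{(\theta'_k-\theta_k)^2}{2v_k}.
\end{equation}
Let $P$ and $P^0$ be the laws of $(A,\F_{T+1})$ under the priors $\pi$ and $\gamma$. The law of the history given $A$ is the same in both, so $\KL(P\|P^0)=\KL(\pi\|\gamma)$. We expand this quantity by the chain rule, revealing the history first and $A$ last.

Under $P^0$, the entries of $A$ are independent given the history, and after $l$ visits $a$ has law $\Nr(\hat a_l,1/(l+1))$. The signed payoff at the next visit is therefore Gaussian with mean $\hat a_l$ and variance at most $2$. Under $P$ its conditional mean is $\hat a_l-u_l$. By \eqref{eq:dv}, this visit contributes at least $u_l^2/4$. Revealing $A$ at the end contributes at least $\sum_{i<j}(N+1)u_N^2/2$. All other terms are nonnegative.

(c) We use a form of Tweedie's formula \citep{efron2011}. The posterior given $\F_t$ is proportional to $\pi\ell_t$, where
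\[
\ell_t(A)=\prod_{s<t}\exp\bigl(-(r_s-A_{i_sj_s})^2/2\bigr).
\]
If there have been $l$ visits, then $\partial_a\log\ell_t=(l+1)\xi_l+a$. Both $\pi$ and $\nabla\pi$ are integrable, and $\ell_t$ is bounded with bounded gradient. Hence $\int\partial_a(\pi\ell_t)\,dA=0$, which says that
\[
(l+1)\bigl(\hat a_l-\E(a\mid\F_t)\bigr)=-\E(S\mid\F_t).
\]
Jensen's inequality at $t=T+1$ gives the first claim. For the second, use \eqref{eq:indep} and Jensen's inequality on each of the disjoint events ``visit $l+1$ occurs in round $t$'', and sum over $t$.
\end{proof}

The lower bounds use the box $\Bx$ of symmetric games with $B_{31}\in[1/2,1]$ and $B_{ij}\in[1/2,1]$ for all $i<j$ with $(i,j)\neq(1,3)$. For $B\in\Bx$ and $x\in\Delta_m$, define
\[
y^\circ(B)=\frac{(B_{23},B_{31},B_{12},0,\dots,0)}{B_{12}+B_{23}+B_{31}},
\qquad X(x,B)=\max_{j\le3}\,\bigl(-x^\top B\bigr)_j .
\]
The first three coordinates of $y^\circ(B)$ are at least $1/5$.

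\begin{lemma}\label{lem:geom}
Let $B\in\Bx$ and $x\in\Delta_m$.
\begin{enumerate}
\item[(a)] $x^\top By^\circ(B)\le0$ and $X(x,B)\ge0$.
\item[(b)] If $x_1+x_2\le1/4$, then $X(x,B)\ge1/8$.
\item[(c)] If $B'\in\Bx$ differs from $B$ only in the pair $\{1,2\}$, then $X(x,B)+X(x,B')\ge|B_{12}-B'_{12}|/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three coordinates of $By^\circ(B)$ vanish and the others are negative. This proves (a).

Put $v=-x^\top B$. Under the hypothesis of (b), $v_2\ge-x_1+(1-x_1-x_2)/2\ge1/8$.

For $j\le3$, part (a) gives $y^\circ_jv_j\ge-(1-y_j^\circ)X(x,B)$, so $|v_j|\le4X(x,B)$. The same holds for $B'$. Replacing $B$ by $B'$ changes $v_1$ and $v_2$ by $x_2|B_{12}-B'_{12}|$ and $x_1|B_{12}-B'_{12}|$ in absolute value. This proves (c) when $x_1\vee x_2\ge1/8$. Otherwise (c) follows from (b).
\end{proof}

\subsection{Omitted Proofs}

\subsubsection{Upper Bounds}

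\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Take $\omega_l=4\lambda$ in Lemma~\ref{lem:master}. Then use $h_T\le\tau$ and Lemma~\ref{lem:est}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For each pair, take $L=\lfloor J_{ij}\rfloor+1$ and $\omega_l=\frac14\min\{1,\sqrt{L/(l+1)}\}$ in Lemma~\ref{lem:master}. Since $\sum_{k>L}k^{-3/2}\le2/\sqrt L$,
\[
\frac12\sum_{l\ge0}\frac{\omega_l}{l+1}\le\frac{3+\log L}8 .
\]
By Lemma~\ref{lem:est}(a), the terms with $l<L$, together with the final term on $\{N<L\}$, contribute at most $8\E a^2+8\log(L+1)$. By Lemma~\ref{lem:est}(c), the terms with $l\ge L$ contribute at most
\[
\frac{4J_{ij}}{\sqrt L}\sum_{k>L}k^{-3/2}\le8 .
\]
On $\{N\ge L\}$ the final term is at most $4(N+1)^2u_N^2/L$, so it contributes at most $4$. The total for the pair is at most $14+8\E a^2+9\log(2+J_{ij})$. Sum over the pairs, and use $\sum_{i<j}J_{ij}=J(\pi)$ and the concavity of the logarithm.

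(ii) Let $\Phi=\int e^{\lambda M_T}d\gamma$ and $d\pi=e^{\lambda M_T}d\gamma/\Phi$. Since $|M_T(A)|\le T\|A\|$, this is a prior with a finite second moment. It satisfies $\KL(\pi\|\gamma)=\lambda\int M_T\,d\pi-\log\Phi$. Lemma~\ref{lem:kl} therefore gives $\log\Phi\le\lambda d+2\lambda^2d\tau$, which is the first claim.

The inequality $(z^+)^p\le(p/(e\lambda))^pe^{\lambda z}$ now gives
\[
\|(M_T-d)^+\|_p\le\frac p{e\lambda}\exp(2\lambda^2d\tau/p).
\]
For $\lambda=\min\{1/16,\sqrt{p/(2d\tau)}\}$, the right side is at most $p/\lambda\le16p+\sqrt{2pd\tau}$.

(iii) Let $\pi$ be the point mass at $A$. Lemma~\ref{lem:master} with $\omega_l=1/4$ and Lemma~\ref{lem:est}(a) with $L=T$ give
\[
M_T(A)\le d+d\tau/8+8\|A\|^2+8d\log(T+1)\le8\|A\|^2+10d\tau.\qedhere
\]
\end{proof}

\subsubsection{Lower Bounds for All Algorithms}
In this part, $m\ge3$ and $a=A_{12}$.

\paragraph{The priors.}
Let $g(v)=960(v-\frac12)^2(1-v)^2$ on $[1/2,1]$, and $g=0$ elsewhere. This is a probability density bounded by $4$, with $\int g'^2/g<\infty$. It gives $[0.6,0.9]$ mass more than $7/8$. Let $\pi_0$ be the smooth prior on $\Bx$ under which the $d$ entries that define the box are independent with density $g$.

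Fix $0<\delta\le1/2$ and an integer $K$ with $2^{K+1}\le T$. Let $\rho\in(0,1/30]$ be an absolute constant, chosen below. For $1\le k\le K$, put
\[
t_k=2^k,\qquad\lambda_k=\rho\sqrt{t_k},\qquad\varepsilon_k=\rho/\sqrt{t_k}.
\]
\emph{Epoch} $k$ consists of the rounds $t_k\le t<2t_k$. Let $\Psi=\{\pm\sin,\pm\cos\}$. For $z=(\psi_1,\dots,\psi_K)\in\Psi^K$, define the Riesz-type products
\[
f_k^z(a)=\prod_{l=1}^k\bigl(1+\delta\psi_l(\lambda_la)\bigr),\qquad0\le k\le K.
\]
Since $\delta/(1-\delta)\le1$, we have $|(\log f^z_k)'|\le\sum_{l\le k}\lambda_l$.

\paragraph{The rivals.}
In round $t$ of epoch $k$, the rival $\opp_z$ computes the posterior mean $B_t\in\Bx$ of the game given $\F_t$, for the prior proportional to $f_k^z\pi_0$. With probability $1-\varepsilon_k$ it plays $y^\circ(B_t)$. Otherwise it plays the first column $j\le3$ that attains $X(x_t,B_t)$. In round $1$ and after epoch $K$, it plays $y^\circ$ of the posterior mean for $\pi_0$ and for $f_K^z\pi_0$, respectively. As $x_t$ is a function of $\F_t$, each $\opp_z$ is an algorithm in our sense.

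\begin{lemma}\label{lem:lower}
There are absolute constants $\rho,c_0,K_0>0$ such that, for every $K\ge K_0$ and every \alg,
\[
\Gamma:=4^{-K}\sum_{z\in\Psi^K}\int M_T(A;\alg,\opp_z)\,f_K^z(a)\,d\pi_0(A)\ge c_0\delta K .
\]
\end{lemma}

\begin{proof}
The constants $c_1,C_0,C_1,C_2$ below are absolute and do not depend on $\rho$. We take $\rho$ small in terms of them, and $K_0$ large.

Draw $A\sim\pi_0$. Given $A$, draw $\psi_1,\dots,\psi_K$ independently, with
\begin{equation}\label{eq:channel}
P(\psi_k=\psi\mid A)=\tfrac14\bigl(1+\delta\psi(\lambda_ka)\bigr),\qquad\psi\in\Psi .
\end{equation}
Then let \alg play $\opp_z$. Under the resulting law $P$, we have $\Gamma=-\E\sum_tr_t$.

Until the end of epoch $k$, the rival uses only $\psi_1,\dots,\psi_k$. The action probabilities do not involve $A$, so Bayes' rule gives $B_t=\E(A\mid\F_t,\psi_1,\dots,\psi_k)$ in that epoch. The analogous statement holds outside the epochs. By Lemma~\ref{lem:geom}(a),
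\begin{equation}\label{eq:gain}
\Gamma\ge\sum_{k=1}^K\varepsilon_k\sum_{t=t_k}^{2t_k-1}\E X(x_t,B_t),
\end{equation}
and every term is nonnegative. Let $n_t$ be the number of visits to $\{1,2\}$ before round $t$, and let $\bar r_t$ be their mean signed payoff.

\emph{Step 1: the learner avoids the pair.}
Suppose that $P(n_{t_k}<t_k/100)>1/2$ for some $k>K/2$. The rival always gives each of the first three columns probability at least $1/6$. A round with $x_{t,1}+x_{t,2}>1/4$ is therefore a visit with conditional probability at least $1/24$.

The count $n_{t_k}$ differs from the sum of the conditional probabilities of a visit by a martingale of variance at most $t_k$. For large $K_0$, Chebyshev's inequality bounds this difference by $t_k/100$ with probability at least $0.9$. So, with probability at least $0.4$, at most $0.48t_k$ rounds before $t_k$ have $x_{t,1}+x_{t,2}>1/4$.

On this event, at least $t_k/2$ of the rounds $2,\dots,t_k-1$ have $X(x_t,B_t)\ge1/8$, by Lemma~\ref{lem:geom}(b). As the $\varepsilon_l$ decrease, \eqref{eq:gain} gives $\Gamma\ge\rho\sqrt{t_k}/40\ge\rho K/40$, which suffices.

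From now on we assume that
\begin{equation}\label{eq:often}
P(n_{t_k}\ge t_k/100)\ge1/2\qquad\text{for all }K/2<k\le K,
\end{equation}
and we fix such a $k$.

\emph{Step 2: the $k$th guess moves the posterior mean.}
Call a round $t$ of epoch $k$ \emph{regular} if $n_t\ge t_k/100$ and $\bar r_t\in[0.55,0.95]$. Let $q=q_t$ be the density proportional to
\[
g(a)\,f^z_{k-1}(a)\exp\bigl(-n_t(a-\bar r_t)^2/2\bigr),
\]
and let $\mu$ be its mean. It does not depend on $\psi_k$ once the history is given.

In a regular round, $|(\log f^z_{k-1})'|\le3\lambda_k\le\sqrt{n_t}$. Moreover $g\le4$ everywhere, and for large $K_0$ we have $g\ge g(0.54)>0$ within distance $n_t^{-1/2}$ of $\bar r_t$. Under $q$, the variable $v=\sqrt{n_t}(a-\bar r_t)$ therefore has density at most $C_0e^{|v|-v^2/2}$. This bounds its fourth moment from above. Since the density is bounded, it also bounds its variance from below. As $t_k/100\le n_t\le2t_k$, we obtain
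\begin{equation}\label{eq:moments}
c_1/t_k\le\Var_q(a)\le C_1/t_k,\qquad\E_q(a-\mu)^4\le C_1/t_k^2 .
\end{equation}

For $\psi\in\Psi$, let $B_t^\psi$ and $y_t^\psi$ be the rival's posterior mean and mixed action at this history when $\psi_k=\psi$. The posterior is a product over the entries. Hence the four matrices $B^\psi_t$ differ only in the entry $\mu^\psi=(B_t^\psi)_{12}$, and
\begin{equation}\label{eq:shift}
\mu^\psi-\mu=\frac{\delta\,\Cov_q\bigl(a,\psi(\lambda_ka)\bigr)}{1+\delta\,\E_q\psi(\lambda_ka)}.
\end{equation}
The function $a\mapsto\psi(\lambda_ka)$ is $\lambda_k$-Lipschitz. In a regular round this gives
\begin{equation}\label{eq:small}
|\mu^\psi-\mu|\le\lambda_k\Var_q(a)\le C_1\rho/\sqrt{t_k}.
\end{equation}
In the other direction, $v\sin v\ge v^2-v^4/6$ and \eqref{eq:moments} give, for small $\rho$,
\[
\Cov_q\bigl(a,\sin(\lambda_k(a-\mu))\bigr)\ge\frac{\lambda_k}{t_k}\Bigl(c_1-\frac{C_1\rho^2}6\Bigr)\ge\frac{c_1\lambda_k}{2t_k}.
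\]
By the addition formula, some $\psi\in\Psi$ has $\Cov_q(a,\psi(\lambda_ka))\ge c_1\lambda_k/(4t_k)$. For this $\psi$, \eqref{eq:shift} gives $\mu^\psi-\mu^{-\psi}\ge c_1\delta\rho/(2\sqrt{t_k})$. By Lemma~\ref{lem:geom}(a) and (c), every regular round satisfies
\begin{equation}\label{eq:gap}
\sum_{\psi\in\Psi}X(x_t,B_t^\psi)\ge\frac{c_1\delta\rho}{64\sqrt{t_k}}.
\end{equation}

\emph{Step 3: the learner cannot identify the guess.}
Let $B_t^*$ be the posterior mean for the prior proportional to $f^z_{k-1}\pi_0$, so that $(B_t^*)_{12}=\mu$. Let $P^*$ be the law obtained if the rival instead plays $y_t^*=y^\circ(B_t^*)$ throughout epoch $k$. The laws $P$ and $P^*$ agree before that epoch.

Fix a round $t$ of epoch $k$, and consider the measure induced by $P$ on $(\psi_1,\dots,\psi_{k-1},\F_t)$ after restricting to $\{\psi_k=\psi\}$. The learner's action probabilities cancel in its density with respect to $P^*$. That density is
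\begin{equation}\label{eq:density}
\tfrac14\bigl(1+\delta\,\E_{q_t}\psi(\lambda_ka)\bigr)L^\psi\ge\tfrac18L^\psi,
\qquad L^\psi=\prod_{s=t_k}^{t-1}\frac{y_s^\psi(j_s)}{y_s^*(j_s)}.
\end{equation}

Let $\hat L^\psi$ be the same product over the regular rounds only. Under $P^*$, each factor has conditional mean one. Its conditional second moment is at most
\[
1+5\sum_{j\le3}\bigl(y_s^\psi(j)-y_s^*(j)\bigr)^2\le1+C_2\rho^2/t_k,
\]
by \eqref{eq:small}, the choice of $\varepsilon_k$, and the Lipschitz continuity of $y^\circ$ in $B_{12}$. Thus $\hat L^\psi$ has mean one and variance at most $e^{C_2\rho^2}-1$. For small $\rho$, all four variables $\hat L^\psi$ are at least $1/2$ with $P^*$-probability at least $7/8$.

The signed noises at the visits to $\{1,2\}$ form an initial segment of an independent standard Gaussian sequence. For large $K_0$, the strong law shows that, with probability at least $7/8$, all its initial averages of length at least $t_k/100$ lie in $[-0.05,0.05]$. Also $a\in[0.6,0.9]$ with probability at least $7/8$. Together with \eqref{eq:often}, this shows that all rounds of epoch $k$ are regular with $P^*$-probability at least $1/4$.

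Consequently, with $P^*$-probability at least $1/8$, round $t$ is regular and $L^\psi=\hat L^\psi\ge1/2$ for every $\psi$. By \eqref{eq:gap} and \eqref{eq:density},
\[
\E X(x_t,B_t)\ge\frac18\cdot\frac1{16}\cdot\frac{c_1\delta\rho}{64\sqrt{t_k}}.
\]
Epoch $k$ therefore contributes at least $2^{-13}c_1\rho^2\delta$ to \eqref{eq:gain}. There are at least $K/2$ such epochs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $\delta=1/2$, and let $\pi_z$ be the normalisation of $f_K^z\pi_0$. The weights $4^{-K}\int f_K^z\,d\pi_0$ sum to one. By Lemma~\ref{lem:lower}, some $z$ therefore has $\int M_T(A;\alg,\opp_z)\,d\pi_z\ge c_0K/2$.

We have $\pi_z\le3^K\pi_0$ and $|(\log f^z_K)'|\le2^{K/2}$. Hence
\[
J(\pi_z)\le2\cdot3^KJ(\pi_0)+2\cdot2^K\le C'3^K,
\]
where $C'\ge2$ depends only on $m$. Choose the largest $K$ with $C'3^K\le J$. Then $2^{K+1}\le T$. If $C$ is large, we also have $K\ge K_0$ and $K\ge\frac12\log J$.

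(ii) Take $K=\lfloor\log_2T\rfloor-1$ and $\delta=\min\{1/2,\sqrt{p/K}\}$. Let $\sigma$ be the product of the uniform law on $\Psi^K$ and $\pi_0$. Regard $M=M_T(A;\alg,\opp_z)$ and $f=f_K^z(a)$ as functions of $(z,A)$. Averaging over $z$ gives
\[
\int f\,d\sigma=1,\qquad\int f^2\,d\sigma=(1+\delta^2/2)^K.
\]
For $p'=p/(p-1)\in(1,2]$, interpolation between $L^1$ and $L^2$ yields
\[
\|f\|_{L^{p'}(\sigma)}\le(1+\delta^2/2)^{K/p}\le e^{1/2}.
\]
By Lemma~\ref{lem:lower} and H\"older's inequality, $\|M^+\|_{L^p(\sigma)}\ge e^{-1/2}c_0\delta K$. Some fixed $z$ then satisfies the same bound in $L^p(\pi_0)$. Since $\pi_0\le17^d\gamma$, this rival has
\[
\|M_T^+\|_p\ge17^{-d/2}e^{-1/2}c_0\delta K\ge c\sqrt{p\log T}.
\]

(iii) Apply (i) with $J=T$, and choose a game in $\Bx$ whose margin is at least the average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
Let $\pi$ be the prior. Given $Z$, the rival is an algorithm and the game has the posterior law $\pi_Z$.

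In case (i), $\nabla\log\pi_Z(A)-\nabla\log\pi(A)$ is the sum of the $N$ noise vectors, which is centred and independent of $A$. Hence $\E J(\pi_Z)=J(\pi)+dN$. Apply Theorem~\ref{thm:main}(i) and Jensen's inequality.

In case (ii), $\E\,\KL(\pi_Z\|\gamma)\le\KL(\pi\|\gamma)+H$. The Gaussian logarithmic Sobolev inequality \citep{gross1975} states that $\KL(\pi\|\gamma)\le J(\pi)/2$, so this is finite. Apply Lemma~\ref{lem:kl} with $\lambda=\frac1{16}\sqrt{H/\tau}$.

For the lower bounds, use $\pi_0$ and Lemma~\ref{lem:lower}. The signal \eqref{eq:channel} has mutual information at most $K\delta^2/2$ with $A$, since each coordinate has conditional $\chi^2$-divergence $\delta^2/2$ from the uniform law. Taking $K=\lfloor\log_2T\rfloor-1$ and $\delta=\min\{1/2,\sqrt{H/K}\}$ settles case (ii).

In case (i), let $K=\lfloor\log_2(N\wedge T)\rfloor-1$. The rival forms disjoint batches of sizes $t_1,\dots,t_K$ from its samples of $a$, with means $\bar z_1,\dots,\bar z_K$. It chooses $\psi_k=\psi$ with probability $\frac14(1+\frac12\psi(\lambda_k\bar z_k))$. Since
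\[
\E\bigl(\psi(\lambda_k\bar z_k)\mid A\bigr)=e^{-\rho^2/2}\psi(\lambda_ka),
\]
this reproduces \eqref{eq:channel} with $\delta=e^{-\rho^2/2}/2$.
\end{proof}

\subsubsection{The Margin of the Optimistic Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:optimism}]
Constants may depend on $c$, $y$ and the compact set of games. Here $x_t$ is the maximin policy computed by the algorithm. Put $R^t=\tilde A^t-A$ and $U^t_{ij}=\sqrt{\Lambda/(1\vee n^t_{ij})}$.

\emph{A good event.} With probability $1-O(1/T)$,
\begin{equation}\label{eq:opt}
0\le R^t\le O(1)\,U^t\quad\text{entrywise, for all }t\le T.
\end{equation}
To see this, attach an independent noise sequence to each entry. The upper bound follows from Gaussian tails and a union bound over rounds and counts.

For \ucb, the lower bound fails at a given count with probability at most $e^{-\Lambda}\le T^{-2}$, and a union bound over counts suffices. For \coebl, at a given round and count $n\ge1$, it fails with probability at most $\exp(-c\Lambda n^2/(2(n+1)^2))$. This is at most $e^{-\Lambda}$ for $n=1$, and at most $e^{-16\Lambda/9}\le T^{-3}$ for $n\ge2$. For $n=0$ and large $T$, the probability is at most $e^{-\Lambda}$. Summing over rounds and counts proves \eqref{eq:opt}.

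\emph{The counts.} The kernel of $A$ is spanned by the positive vector $x^*$. Thus $\sum_jx_j^*(x^\top A)_j=0$, and $A$ is injective on vectors with coordinate sum zero. It follows that
\begin{equation}\label{eq:sharp}
\|x-x^*\|\le O(1)\max_j(-x^\top A)_j\qquad\text{for all }x\in\Delta_3.
\end{equation}
Under \eqref{eq:opt}, $\tilde A^t$ has nonnegative value, so $(-x_t^\top A)_j\le(x_t^\top R^t)_j$ for every $j$. Since $y$ is fully mixed,
\begin{equation}\label{eq:close}
\|x_t-x^*\|\le O(1)\,x_t^\top U^ty .
\end{equation}
On every path, $\sum_{s\le t}U^s_{i_sj_s}=O(\sqrt{\Lambda t})$. Azuma's inequality therefore gives $\sum_{t\le T}x_t^\top U^ty=O(\Lambda\sqrt T)$ with probability $1-O(1/T)$. A second application, together with \eqref{eq:close}, gives
\[
|n_{ij}^t-tx_i^*y_j|=O(\Lambda\sqrt T)\qquad\text{for all }t\le T,
\]
again with probability $1-O(1/T)$. Let $\mathcal G$ be the intersection of these events.

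\emph{The margin.} We have $M_T(A)=-\E\sum_tx_t^\top Ay$, and the complement of $\mathcal G$ contributes $O(1)$. By \eqref{eq:close}, the rounds $t<T^{3/4}$ contribute, on $\mathcal G$ and in absolute value, at most
\[
O(1)\,\E\sum_{t<T^{3/4}}U^t_{i_tj_t}=O(T^{3/8}\sqrt\Lambda).
\]

On $\mathcal G$, uniformly over $t\ge T^{3/4}$, we have $n^t_{ij}=(1+o(1))tx_i^*y_j$ and $R^t=o(1)$. By \eqref{eq:sharp} and symmetry, the optimal strategies of both players in $\tilde A^t$ are $x^*+o(1)$. In particular the column player's strategy is fully mixed, so the coordinates of $x_t^\top\tilde A^t$ are all equal. Hence $x_t^\top\tilde A^t(y-x^*)=0$. Using $Ax^*=0$, we obtain
\[
-x_t^\top Ay=x_t^\top R^t(y-x^*).
\]
The bonus contributes $(\kappa+o(1))\sqrt{c\Lambda/t}$ to the right side. The rest of $R^t_{ij}$ is the estimation error plus, for \coebl, the term $z^t_{ij}/n_{ij}^t$. Since $n^t_{ij}$ is of order $t$ on $\mathcal G$, Doob's maximal inequality bounds the expected absolute value of this remainder on $\mathcal G$ by $O(t^{-1/2})$.

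Summing over $t$ gives $M_T(A)=(2\kappa+o(1))\sqrt{c\Lambda T}$. Finally, $\Lambda=(2+o(1))\log T$.
\end{proof}

\end{document}
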